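# Time-Optimal Trajectories for the Damped Double Integrator in 2D Obstacle Environments: Finiteness under Drag and Chattering without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many arcs make up an exactly time-optimal rest-to-rest trajectory of a planar double integrator with quadratic drag and a Euclidean input bound. The obstacles are convex polygons inflated by a radius $\rho$. The inflated obstacles are pairwise disjoint, and the start and goal lie outside them. For every drag coefficient $C_D>0$, we prove that each optimal trajectory consists of finitely many analytic arcs. Without drag this fails on a nonempty open set of instances with three obstacles: every optimal trajectory touches a rounded corner at infinitely many isolated instants. Their spacing shrinks by the limiting ratio $\lambda\approx3.13$, where $\lambda+\lambda^{-1}=1+\sqrt6$. In the same instances, as $C_D\to0$, every optimal trajectory leaves and regains contact at least $(2-o(1))\log(1/(C_D\rho))/\log\lambda$ times. This count is asymptotically exact near the limiting circular arc. Hence the number of arcs is finite under drag, but has no bound in terms of the environment alone.

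*Index Terms*—time-optimal control, trajectory planning, quadratic drag, state constraints, chattering.

## I. Introduction

Many trajectory planners assemble a fast motion from a short list of analytic pieces. Path-velocity decomposition [2] does so by choosing a path first and a speed profile second. In [1], Chipade and Panagou apply it to a double integrator with quadratic drag moving among inflated polygons. Their problem statement asks for a minimum-time control in analytical form, and their solution is an approximation built from segments and circular arcs. In this article, we ask whether the exact optimum has a finite description at all, and how long that description can be.

For componentwise bounds and polygonal obstacles, an exact planar algorithm is given in [3]. For Euclidean bounds, [4] gives an approximation algorithm. The problem closest to ours is the drag-free motion outside one circle, whose extremals are analyzed in [5] through the minimum principle. We claim no novelty for the extremal equations. Our results concern global minimizers and the dependence of their structure on drag.

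In [6], Robbins found accumulating touch points in a linear-quadratic problem with a state constraint of third order. Chattering also occurs for box-constrained chains of four or more integrators [7], and it can be removed by adding a penalty to the cost [8]. Compared to these works, our vehicle has only two integrators per axis, and the parameter that removes the chattering is physical. When the agent rounds a corner at the limiting speed without drag, all its thrust points inward. To first order, steering then affects the clearance only through the speed, and the obstacle acts as a constraint of third order. The self-similar profile that appears in the limit is Robbins' solution.

On the side of finiteness, shortest paths around analytic obstacles have finitely many switch points [9]. The second-order theory in [10] assumes finitely many junctions, a continuous control and a regular constraint. None of these can be assumed here. Our analysis of small drag borrows the scheme of growth estimate, nondegeneracy and blow-up from the classical obstacle problem [11].

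Under the assumptions of Section II, the contributions are:

1. a proof that, with positive drag, every time-optimal trajectory has finitely many analytic arcs, with no genericity assumption (Theorem 1);
2. a classification of the ways in which a drag-free extremal joins the limiting circular motion, and an asymptotically exact count of the nearby bounces under small drag when both junctions chatter (Theorem 2);
3. an open set of instances in which every drag-free global minimizer chatters, and in which the number of arcs diverges as the drag vanishes (Theorem 3).

### A. Organization

Section II gives the model. Section III introduces extremals and states the results. Section IV proves finiteness, Section V analyzes vanishing drag, and Section VI constructs the environments. Section VII concludes.

## II. Modeling and Problem Statement

The agent obeys $\dot r=v$, $\dot v=u-C_D|v|v$ in the plane, with $|u|\le\bar u$ and $C_D\ge0$. It must keep a distance of at least $\rho$ from finitely many convex polygons $\mathcal O_k$. A single point is allowed as a polygon. We measure length in units of $\rho$ and time in units of $\sqrt{\rho/\bar u}$, so that

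$$\dot r=v,\qquad \dot v=u-c|v|v,\qquad |u|\le1,\qquad \operatorname{dist}(r,\mathcal O_k)\ge1,\tag{1}$$

where $c=C_D\rho$.

We assume throughout that the closed inflated obstacles are pairwise disjoint, and that the start $r_0$ and goal $r_f\neq r_0$ lie outside them. An *instance* consists of the vertices, $r_0$ and $r_f$. Instances are close when these points are close.

A trajectory on $[0,T]$ is *admissible* if it satisfies (1) and goes from rest at $r_0$ to rest at $r_f$. It is *time-optimal* if $T$ is minimal. Minimizers exist by Filippov's theorem. A *contact time* is a time at which $\operatorname{dist}(r,\mathcal O_k)=1$ for some $k$. A *bounce* is an open interval that contains no contact time and whose two ends are contact times.

**Problem 1 (Structure of the optimum).** Decide whether time-optimal trajectories have finitely many bounces and analytic arcs, and determine how the number of bounces can depend on $c$.

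## III. Time-Optimal Trajectories

### A. Extremals

Near an obstacle, let $y=\operatorname{dist}(r,\mathcal O_k)-1$ and $n=\nabla y$. We use the maximum principle with state constraints [12, Ch. 9] in the following form. For a time-optimal trajectory, or a strong local minimizer, there are a function $p$ of bounded variation, a Lipschitz function $q$ and a measure $\mu\ge0$ supported on the contact times, not all zero, such that

$$\dot q=-p+c\Big(|v|q+\frac{(q\cdot v)v}{|v|}\Big),\qquad dp=-n\,d\mu,\qquad q\cdot u=|q|,\tag{2}$$

and $H=p\cdot v+|q|-c|v|\,q\cdot v$ is constant. The bracket in (2) is zero at $v=0$.

An admissible trajectory with such multipliers is an *extremal*. Reversing time turns an extremal into an extremal with coefficient $-c$, with $v$ and $p$ negated. We allow negative $c$ when using this symmetry.

**Lemma 1.** Every extremal satisfies $HT=2\int_0^T|q|\,dt>0$. The functions $q$ and $v$ have finitely many zeros.

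*Proof.* If $q\equiv0$, then $p=0$ and $\mu=0$, since $0$ and $T$ are not contact times. So $q\not\equiv0$. By (1) and (2), $\frac d{dt}(q\cdot v)=2|q|-H$, and integration gives the identity.

At a zero of $q$ we have $p(t\pm)\cdot v=H>0$, so the one-sided derivatives $-p(t\pm)$ of $q$ are nonzero. At a zero of $v$ we have $|q|=H$, so $\dot v$ is continuous and nonzero. Thus all zeros are isolated. ∎

**Lemma 2.** Let $r_i$ be extremals with bounded durations and coefficients $c_i\to0$, in instances that converge to an instance. After scaling the multipliers, a subsequence converges to a drag-free extremal. The durations converge, $(r_i,v_i,q_i)$ converges uniformly, $p_i$ almost everywhere, and $\mu_i$ weakly.

*Proof.* Normalize $|p_i(0)|+|q_i(0)|+\mu_i[0,T_i]=1$. Apply the Arzelà–Ascoli and Helly theorems and weak-* compactness of the controls. All relations, including the normalization, pass to the limit. ∎

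Let $\tau$ be $n$ rotated by $\pi/2$, and write $v=an+b\tau$. Subscripts $n,\tau$ denote the components of other vectors. Put $\kappa=1$ in the normal sector of a vertex and $\kappa=0$ along an edge, and let $R=1+\kappa y$ and $\Omega=\kappa b/R$. While $\kappa$ is constant,

$$\begin{aligned}
\dot y&=a,\qquad \dot a=\Omega b+u_n-c|v|a,\qquad \dot b=-\Omega a+u_\tau-c|v|b,\\
\dot q_n&=\Omega q_\tau-p_n+c\big(|v|q_n+(q\cdot v)a/|v|\big),\\
\dot q_\tau&=-\Omega q_n-p_\tau+c\big(|v|q_\tau+(q\cdot v)b/|v|\big),\\
dp_n&=\Omega p_\tau\,dt-d\mu .
\end{aligned}\tag{3}$$

The quantity $J=Rp_\tau+\kappa(aq_\tau-bq_n)$ is then constant, and we use it to eliminate $p_\tau$. For $\kappa=1$ it equals $r\times p+v\times q$, with the origin at the vertex.

**Remark 1.** A trajectory that moves forward from a straight segment onto a circular piece of the boundary, as in [1], is never exactly optimal. Let $t$ be the junction time. If $v(t)=0$, the proof of Lemma 1 shows that the motion reverses. Otherwise $u_n$ jumps from $0$ to $-b^2$, so $q(t)=0$. Since $u(t\pm)=\mp p(t\pm)/|p(t\pm)|$, we get $p_n(t-)=0<p_n(t+)$, contrary to $\mu\ge0$.

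### B. Main Results

i) *Positive drag.*

**Theorem 1.** Let $c>0$. Every extremal, and hence every time-optimal trajectory, has finitely many bounces. Moreover, $[0,T]$ splits into finitely many intervals in whose interiors $r$ and $u$ are analytic.

ii) *Zero and small drag.* Let $\lambda>1$ solve $\lambda+\lambda^{-1}=1+\sqrt6$. A *steady arc* of a drag-free extremal is a maximal interval $[\alpha,\beta]$, $\alpha<\beta$, on which the agent follows a circular piece of the boundary at speed $1$.

The end $\alpha$ *chatters* if the contact times just before it form a sequence $t_j\uparrow\alpha$ with $(\alpha-t_j)/(\alpha-t_{j+1})\to\lambda$. It is *exceptional* if there is no contact just before it and the motion there coincides, up to an isometry and a time shift, with the part $t<0$ of

$$\ddot r=-\frac{(1,t)}{\sqrt{1+t^2}},\qquad r(0)=(1,0),\qquad \dot r(0)=(0,1).\tag{4}$$

The same terms apply to $\beta$ with time reversed.

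**Theorem 2.** Let $r$ be a drag-free extremal with a steady arc $[\alpha,\beta]$.

(a) Each end of the arc either chatters or is exceptional.

(b) Suppose both ends chatter, and let extremals $r_i$ converge to $r$ as in Lemma 2. If all $c_i=0$, then for large $i$ the extremal $r_i$ has a steady arc with two chattering ends. If all $c_i>0$, then for every sufficiently small $\delta>0$ the number of bounces of $r_i$ within $[\alpha-\delta,\beta+\delta]$ is

$$(2+o(1))\,\frac{\log(1/c_i)}{\log\lambda}.$$

**Theorem 3.** There is a nonempty open set of instances with three quadrilateral obstacles, each of which has the following properties.

(a) For $c=0$, every time-optimal trajectory has a steady arc with two chattering ends.

(b) As $c\downarrow0$, every time-optimal trajectory has at least $(2-o(1))\log(1/c)/\log\lambda$ bounces.

Both properties also hold for a single disc and any fixed $r_0,r_f$, if time is minimized among trajectories that wind around the disc through a prescribed, sufficiently large angle.

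Below, $C$ denotes constants that may change from line to line.

## IV. Finitely Many Arcs under Drag

On a bounce with both ends on one obstacle, $y>0$ inside and $y=\dot y=0$ at the ends. Hence $\ddot y$ takes the signs $+,-,+$ in this order. We show that this pattern cannot occur arbitrarily close to a fixed time.

*Proof of Theorem 1.* Suppose there are infinitely many bounces. They accumulate at a contact time, which we shift to $0$. We will use only $c\ne0$, so by time reversal we may assume that they accumulate from the right. All statements below concern small $t>0$.

*Step 1: the limit at $0$.* The control has a right limit $u_0$. This is clear if $q(0)\neq0$. If $q(0)=0$, then $q=-tp(0+)+o(t)$ and $u_0\cdot v(0)=-H/|p(0+)|\neq0$.

We have $a(0)=0$. If $v(0)\ne0$, then $b(0)\ne0$. If $v(0)=0$, then $\ddot y\to u_0\cdot n$. This limit vanishes by the sign pattern, so $\dot b\to\pm1$. In both cases $b$ has a fixed sign and $|b|\ge t/C$. The nearest boundary point therefore moves monotonically, and $\kappa$ is constant. Now $\ddot y$ has a right limit, which must be zero. Thus $u_0\cdot n=-\kappa b(0)^2$.

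*Step 2: $u_0$ is not normal to the boundary.* Otherwise $u_0=-n$, $\kappa=1$ and $|b(0)|=1$. By Step 1, $q(0)\ne0$, so $u$ is Lipschitz. Hence $u_\tau=O(t)$ and $u_n=-1+O(t^2)$. Also $a=o(t)$ and $y=o(t^2)$. Equation (3) gives $b^2=1-2ct+o(t)$, and then

$$\ddot y=-2ct+o(t).$$

This has a fixed sign, a contradiction. It follows that $|u_n|$ stays away from $1$, that $q_\tau$ has a fixed sign, and that $|q_\tau|\ge t/C$.

*Step 3: a substitute for the third derivative.* Let $W(x)=x/\sqrt{1-x^2}$ and $U=-\Omega b+c|v|a$. Then $u_n=U+\ddot y$ and $q_n=|q_\tau|W(u_n)$. Define

$$f=q_n-|q_\tau|W(U)=|q_\tau|\big(W(U+\ddot y)-W(U)\big),\qquad g=\dot f .\tag{5}$$

Since $W'\ge1$, the function $f$ has the sign of $\ddot y$, and $|\ddot y|\le C|f|/t$. Also $f(0+)=0$. On every bounce, $g$ takes a negative value and later a positive one.

Put $z=(b,q_\tau)$ and $\zeta=(y,a/b,\ddot y)$, so that $\zeta\to0$ as $t\downarrow0$. Call a quantity *regular* if it is given by an analytic function of $(z,\zeta)$ near $(z(0),0)$. The signs of $b$ and $q_\tau$ are fixed, and $|v|=\pm b\sqrt{1+(a/b)^2}$. Hence $a$, $|v|$, $v/|v|$, $U$, $u_n$, $u_\tau$, $q_n$, $p_\tau$ and $\dot z$ are regular.

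Differentiating the first expression in (5) gives

$$g=-p_n+\Phi_0(y,v,q)+q_\tau\Phi_1(y,v,\ddot y).$$

The functions $\Phi_0,\Phi_1$ are built analytically from their arguments and from $|v|$, $a^2/|v|$, $ab/|v|$, $b^2/|v|$. The gradients of these four terms are analytic in $a/b$. So the first partial derivatives of $\Phi_0,\Phi_1$ are regular.

We differentiate once more. By (5), $\dot q_n-g$ is regular and $|q_\tau\dddot y|\le C(|g|+|\ddot y|)$. Therefore

$$dg=d\mu+\big(G(z)+O(|g|+|\zeta|)\big)dt,\qquad \dot z=Z(z)+O(|\zeta|),\tag{6}$$

with $G$ and $Z$ analytic. In particular $g(0+)$ exists, and it is zero by the sign changes of $g$. We take $g$ right-continuous.

*Step 4: the sign of the forcing.* Let $S(t)=\sup_{(0,t]}|g|$. Then $|f|\le tS$, so $|\ddot y|\le CS$, $|a|\le CtS$ and $|\zeta|\le CS$. Let $\bar z$ solve $\dot{\bar z}=Z(\bar z)$ with $\bar z(0)=z(0)$, and put $\bar G(t)=G(\bar z(t))$. Gronwall's inequality gives $|z-\bar z|\le CtS$. Hence

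$$dg=d\mu+(\bar G+O(S))\,dt .$$

As $\bar G$ is analytic at $0$, it vanishes identically or has a fixed sign for small $t>0$. In either case $\int_0^t|\bar G|\le2t|\bar G(t)|$. Since $\mu\ge0$, integration over $(0,s]$ and $(s,t]$ gives

$$-2t|\bar G(t)|-CtS(t)\le g(s)\le g(t)+2t|\bar G(t)|+CtS(t)$$

for $0<s\le t$. Thus $S\le2|g|+4t|\bar G|$. We can therefore write

$$dg=d\mu+\big(eg+(1+O(t))\bar G\big)dt$$

with a bounded measurable function $e$. Put $\tilde g=g\exp(-\int_0^te)$. If $\bar G\ge0$, then $\tilde g$ is nondecreasing from $0$ and is never negative. If $\bar G<0$, then $\tilde g$ decreases on each bounce. Both cases contradict Step 3, so there are finitely many bounces.

*Step 5: analytic arcs.* The contact set is now a finite union of points and intervals. Cut $[0,T]$ at their ends and at the zeros of $q$ and $v$. Cut also at the finitely many times when a motion along the boundary passes from one piece to the next.

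Off the boundary, (1)–(2) is an analytic ordinary differential equation. On the boundary, $u_n=-\kappa b^2$ and $u_\tau=\pm\sqrt{1-\kappa b^4}$. If $u_\tau$ vanished at an interior time, we would have $\kappa=1$, $b^2=1$ and $\frac d{dt}b^2=-2c$. Then $b^2>1$ just before, which is impossible. So $b$ solves an analytic equation as well. ∎

## V. Chattering near a Steady Arc under Vanishing Drag

### A. Scaling and the Limit System

Take $\kappa=1$ and counterclockwise motion, and put $\omega=(1+c^2)^{-1/4}$. System (3) has the constant solution

$$y=a=p_n=0,\qquad b=\omega,\qquad (q_n,q_\tau)=(-1,c),\qquad J=2\omega(1+c^2),$$

with $d\mu=\omega^2(1+2c^2)\,dt$. For solutions with $J>0$ we scale the multipliers so that $J$ has this value. We then set

$$(x_1,\dots,x_6)=(-p_n,\ q_n+1,\ q_\tau-c,\ b-\omega,\ a,\ y),$$

$$\psi=x_3+cx_2,\qquad N=\max_{2\le j\le6}|x_j|^{1/j},\qquad \chi=|c|+\max_{2\le j\le6}|x_j| .$$

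The thrust direction depends only on $-q_\tau/q_n=c+\psi/(1-x_2)$. For small $\chi$, expansion of (3) gives

$$\begin{aligned}
\dot x_6&=x_5,\\
\dot x_5&=2x_4+c\psi+E_5, & |E_5|&\le C(\chi|x_4|+\chi|c\psi|+\psi^2+|x_5|+|x_6|),\\
\dot x_4&=\psi+E_4, & |E_4|&\le C(\chi|\psi|+|x_4|+|x_5|+|x_6|),\\
\dot x_3&=-2x_2+E_3, & |E_3|&\le C(\chi|x_2|+|x_3|+\dots+|x_6|),\\
\dot x_2&=x_1+E_2, & |E_2|&\le C(|x_2|+\dots+|x_6|),\\
dx_1&=d\mu-(1+E_1)dt, & |E_1|&\le C\chi .
\end{aligned}\tag{7}$$

The $E_j$ are analytic in $(x_2,\dots,x_6,c)$. Solutions of (7) are understood to have $x_6\ge0$, with $\mu\ge0$ supported on $\{x_6=0\}$.

The *rescaling* at time $t_*$ with scale $\ell$ and amplitude $\Lambda$ is

$$X_j(s)=\frac{x_j(t_*+\ell s)}{\Lambda\ell^{j}},\qquad M(A)=\frac{\mu(t_*+\ell A)}{\Lambda\ell}.$$

The amplitude is $1$ unless stated otherwise. Primes denote derivatives in $s$.

**Lemma 3 (Blow-up).** Consider rescalings of solutions of (7) with $|c_i|\le\ell_i\to0$, $\Lambda_i\ge1$ and $\Lambda_i\ell_i^2\to0$. Suppose their domains exhaust $\mathbb R$ and $X_2,\dots,X_6$ are bounded on compact sets. Then $X_1$ is bounded on compact sets. Along a subsequence, $X_2,\dots,X_6$ and $X_5'$ converge locally uniformly and $M$ converges weakly. The limit satisfies

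$$\begin{gathered}
X_6'=X_5,\quad X_5'=2X_4+\gamma\Psi,\quad X_4'=\Psi,\quad X_3'=-2X_2,\quad X_2'=X_1,\\
dX_1=dM-\sigma\,ds,\qquad \Psi=X_3+\gamma X_2,\qquad X_6\ge0,\qquad X_6\,dM=0,
\end{gathered}\tag{8}$$

where $\gamma=\lim c_i/\ell_i$ and $\sigma=\lim1/\Lambda_i$.

*Proof.* By (7), every rescaled error is $O(\ell_i+\Lambda_i\ell_i^2)$ on compact sets. The function $X_1+2s$ is nondecreasing. Its integrals over bounded intervals are bounded, because $X_1=X_2'+o(1)$. So $X_1$ and the mass of $M$ are locally bounded. The Arzelà–Ascoli and Helly theorems complete the proof. ∎

Writing $Y=X_6$, system (8) gives

$$Y''''=\gamma^2(M-\sigma)-4X_2,\qquad X_2''=M-\sigma .\tag{9}$$

**Lemma 4.** If a solution of (8) on $\mathbb R$ has $\sigma=1$ and bounded $X_2,\dots,X_6$, then $X\equiv0$ and $dM=ds$.

*Proof.* As in Lemma 3, $X_1$ is bounded. The bounded function $V=X_2X_5+X_3X_4-X_1X_6$ satisfies $V'=\Psi^2+X_6$. So the Lipschitz functions $\Psi$ and $X_6$ tend to zero at $\pm\infty$. So do the Lipschitz derivatives $X_5$ and $X_5'$ of $X_6$, and hence $X_4$ and $V$.

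Since $V$ is monotone, it vanishes. Thus $\Psi=X_6=X_5=X_4=0$. Then $\gamma X_2'=2X_2$, and boundedness forces $X_2=0$. The rest follows from (8). ∎

**Lemma 5 (Decay).** There are $L,h_0>0$ with the following property. Suppose $0<h\le h_0$, $|c|\le h$, and a solution of (7) has $N\le h$ on an interval. Then $N\le|c|$ at all points of the interval at distance at least $Lh$ from its ends.

*Proof.* For suitable $L'$ and $h_0$, the bound $N\le h$ on $[t-L'h,t+L'h]$ implies $N(t)\le h/2$. Otherwise, rescaling counterexamples with $L'\to\infty$ and $\ell=h\to0$ would contradict Lemma 4. Apply this with $h,h/2,h/4,\dots$ until the bound falls below $|c|$, or indefinitely if $c=0$. Take $L=2L'$. ∎

### B. The Ends of a Steady Arc

Let $r$ have a steady arc $[\alpha,\beta]$, counterclockwise after a reflection. On it $u=-n$, so $q_\tau=0$. Then (3) gives $p_\tau=|q|=H/2$ and $J=H$. After normalization, $x\equiv0$ on $(\alpha,\beta)$. Conversely, $N=0$ on an interval implies steady motion there.

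The arc ends in the interior of its circular piece. Indeed, $u$ is continuous at the ends, and on an adjacent edge we would have $\ddot y\approx-1$ with zero initial $y$ and $\dot y$.

Let $r_i$ converge to $r$ as in Lemma 2; the constant sequence is allowed. For small $\delta$ and large $i$, system (7) holds on $[\alpha-\delta,\beta+\delta]$, and $N_i\to N$ uniformly there. Let $[\alpha_i,\beta_i]$ be the maximal interval around $(\alpha+\beta)/2$ on which $N_i\le|c_i|$. Lemma 5 and the maximality of $[\alpha,\beta]$ show that $\alpha_i\to\alpha$ and $\beta_i\to\beta$.

We treat $\alpha_i$. Time reversal and a reflection give the same statements at $\beta_i$.

**Lemma 6 (Growth and nondegeneracy).** Let $\ell_i>0$ and $|c_i|\le\ell_i\to0$. The rescalings at $\alpha_i$ with scale $\ell_i$ are bounded on compact sets. If $c_i/\ell_i\to0$, then in every limit $(X_2,\dots,X_6)$ vanishes on $[0,\infty)$ and on no larger half-line.

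*Proof.* On $[\alpha-\delta,\alpha_i]$ put $d(t)=\alpha_i-t+\ell_i$ and $K_j=\max|x_j|/d^j$. Let $\Lambda_i=\max(1,K_2)$ and $\Sigma=K_3+\dots+K_6$.

We integrate (7) backward from $\alpha_i$, where $|x_j|\le\ell_i^j$. We have $|\psi|\le(\Lambda_i+K_3)d^3$, and also $|\psi|\le Cd$ because $\dot x_3$ is bounded. This gives

$$\begin{aligned}
K_3&\le C(\Lambda_i+\delta\Sigma), & K_4&\le C(\Lambda_i+K_3+\delta\Sigma),\\
K_5&\le C(\Lambda_i+K_3+K_4+\delta\Sigma), & K_6&\le1+K_5 .
\end{aligned}$$

For small $\delta$ it follows that $\Sigma\le C\Lambda_i$. So it suffices to bound $\Lambda_i$.

Suppose $\Lambda_i\to\infty$ along a subsequence. Let $K_2$ be attained at $t_i$, and put $d_i=d(t_i)$. Since $x_2$ is bounded, $d_i\to0$. Thus $t_i\to\alpha$ and $\Lambda_id_i^2=|x_2(t_i)|\to0$.

Rescale at $\alpha_i$ with scale $d_i$ and amplitude $\Lambda_i$. Lemma 3 gives a solution of (8) with $\sigma=0$ and $|\gamma|\le1$. It grows at most polynomially, vanishes for $s>0$, and has $|X_2|=1$ somewhere in $[-1,0]$. By (9), $X_2$ is convex, hence nonnegative. Testing (9) against $e^s$ gives

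$$0\le\int Ye^s\,ds=(\gamma^2-4)\int X_2e^s\,ds<0,$$

a contradiction. This proves boundedness.

Now let $c_i/\ell_i\to0$. Vanishing on $[0,\infty)$ follows from $N_i\le|c_i|$ on $[\alpha_i,\beta_i]$. If a limit vanished on $[-s_0,\infty)$ with $s_0>0$, we would have $N_i=o(\ell_i)$ on $[\alpha_i-s_0\ell_i,\beta_i]$. Lemma 5 would then extend the bound $N_i\le|c_i|$ to the left of $\alpha_i$, contrary to its definition. ∎

For $\gamma=0$ and $\sigma=1$, the limit system is

$$Y^{(6)}=4(1-M),\qquad Y\ge0,\qquad M\ge0,\qquad Y\,dM=0.\tag{10}$$

These are the optimality conditions of Robbins' problem [6]. We derive its self-similar solution for completeness.

**Lemma 7.** Let $k=1/\lambda$. There is a solution $Y_*$ of (10) that vanishes on $[0,\infty)$ and whose negative zeros are the points $-k^j$, $j\in\mathbb Z$. At each of them $Y_*''>0$ and $M$ has an atom. If another solution $Y$ has $Y(-1)=0$ and vanishes on $[0,\infty)$ but on no larger half-line, then $Y=Y_*$ on $[-1,\infty)$.

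*Proof.* Put $B=3/(2+5k^2+2k^4)$, $A=k^4B$ and

$$P(z)=z^2(1-z)^2\big(A(1-z)+z(B-1+z)\big).$$

Since $k<1/3$, we have $1<B<3/2$, so $P>0$ on $(0,1)$. Define

$$Y_*(-k-(1-k)z)=\frac{(1-k)^6}{180}P(z),\qquad 0\le z\le1,$$

and extend it by $Y_*(ks)=k^6Y_*(s)$. Then $Y_*^{(6)}=4$ between consecutive zeros.

The extension is $C^4$ if $P^{(m)}(0)=k^{6-m}P^{(m)}(1)$ for $m=2,3,4$. These conditions read

$$A=k^4B,\qquad B-3A-1=k^3(3B-A+1),\qquad 3+3A-2B=k^2(3+3B-2A).$$

The first and third hold by the choice of $A$ and $B$. The second reduces to

$$1-5k^2-11k^3-11k^4-5k^5+k^7=k^3(1+k)(w+1)(w^2-2w-5)=0,$$

where $w=k+1/k$. It holds because $w=1+\sqrt6$.

Next, $P^{(5)}(0)=120(B-A-3)<0$ and $P^{(5)}(1)=120(B-A+3)>0$. So $Y_*^{(5)}$ jumps downward at every negative zero, which gives a positive atom of $M$. Since $Y_*^{(5)}=O(|s|)$, equation (10) also holds across $0$.

For uniqueness, note that $Y'(-1)=0$ and $Y''(-1)\ge0$. Choose $\xi\ge0$ so that $Y_\xi(s)=\xi^6Y_*((s+1)/\xi-1)$ has the same second derivative at $-1$, where $Y_0=0$. Let $M_\xi$ be its measure. Integration by parts over $(-1,\infty)$ gives

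$$\int(Y'''-Y_\xi''')^2\,ds=4\int(Y-Y_\xi)\,d(M-M_\xi)=-4\int Y_\xi\,dM-4\int Y\,dM_\xi\le0.$$

Hence $Y=Y_\xi$ on $[-1,\infty)$. The condition on the half-line forces $\xi=1$. ∎

**Lemma 8 (The next contact).** For each $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all large $i$. Let $\alpha_i-\ell$ be a contact time with $0<\ell\le\eta$ and $|c_i|\le\eta\ell$. Then $\ddot y>0$ at that time, and there is a next contact time $\alpha_i-\ell'$. It is an atom of $\mu_i$, and $|\ell/\ell'-\lambda|<\varepsilon$.

*Proof.* Otherwise there are counterexamples with $i\to\infty$, $\ell\to0$ and $c_i/\ell\to0$. By Lemmas 3, 6 and 7, a subsequence of their rescaled clearances converges locally in $C^2$ to a function equal to $Y_*$ on $[-1,\infty)$.

These clearances are therefore strictly convex near $-1$ and near $-k$, with at most one zero in each neighborhood. They are positive in between. The limit measure has an atom at $-k$, so the rescaled measures have positive mass near $-k$. Thus there is exactly one zero there, it is an atom, and it tends to $-k$. This contradicts the choice of the counterexamples. ∎

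### C. The Cutoff Produced by Drag

**Lemma 9.** Let $c_i>0$. For each fixed $K$, the number of bounces in $[\alpha_i-Kc_i,\beta_i+Kc_i]$ is bounded as $i\to\infty$.

*Proof.* Rescale with $\ell=c=c_i$. By Lemma 6 and the bound on $X_1$ in the proof of Lemma 3, all $X_j$ are bounded on this interval, uniformly in $i$. The rescaled equations are (8) with $\gamma=\sigma=1$, up to analytic terms. On bounded sets these terms are $O(c)$ together with their derivatives. With $Y=X_6$,

$$\begin{gathered}
Y''=2X_4+X_3+X_2+O(c),\qquad Y'''=2X_3+X_1+O(c),\\
dY'''=(1+O(c))\,dM-(4X_2+1+O(c))\,ds .
\end{gathered}$$

Thus $(Y,Y',Y'',Y''',X_3,X_4)$ are coordinates. Let $G(X_3,X_4)$ be the coefficient of $ds$ evaluated at $Y=Y'=Y''=Y'''=0$. Then $G=8X_4+4X_3-1+O(c)$, and

$$\mathcal LY:=Y''''-\sum_{j=0}^3e_j(s)Y^{(j)}=(1+O(c))M+G\tag{11}$$

with uniformly bounded $e_j$. Differentiating along the solution gives $G'=8X_3+O(c)$, where the error does not involve $X_1$. A second differentiation gives

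$$G''=4+4G-16Y''+O(c).\tag{12}$$

Let $I$ be a sufficiently short interval, of length independent of $i$, that contains a bounce. Then $Y''$ has a zero in $I$ and is small on $I$. If $G$ also has a zero there, (12) shows that $G$ is strictly convex. Hence $G$ has at most two zeros in $I$.

On such a short interval, the solutions of $\mathcal LY=0$ with the initial data of $1,s,s^2,s^3$ have positive successive Wronskians. Pólya's factorization [13, Ch. 3] therefore gives positive Lipschitz weights with

$$\mathcal LY=w_4g',\qquad g=w_3(w_2(w_1(w_0Y)')')' .$$

On a bounce, Rolle's argument shows that $g$ takes a negative value and later a positive one. By (11), a subinterval with $G<0$ contains no bounce. On a subinterval with $G>0$, the function $g$ is increasing, so there is at most one bounce. Hence $I$ contains at most five bounces. Consequently, intervals of bounded rescaled length contain boundedly many.

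It remains to find $K'$ such that, for large $i$, no bounce meets $[\alpha_i+K'c_i,\beta_i-K'c_i]$. If there is none, rescale at points of such bounces with $K'\to\infty$. By Lemma 4 the limit is $X=0$, $dM=ds$. The bounces carry no mass, so their rescaled lengths tend to zero. But $G\to-1$ on them, which was just shown to be impossible. ∎

*Proof of Theorem 2.* (a) Use the constant sequence $r_i=r$, so that $\alpha_i=\alpha$. If there are contact times arbitrarily close to $\alpha$ on the left, repeated use of Lemma 8 shows that $\alpha$ chatters.

Otherwise $\mu=0$ just before $\alpha$. Lemma 6 gives $x_2=O((\alpha-t)^2)$, so $x_1(\alpha-)=0$ by (7). Thus $p=\tau(\alpha)$ just before $\alpha$, and $q(t)=-n(\alpha)-(t-\alpha)\tau(\alpha)$. This is (4).

(b) By Lemma 8, for small $\delta$ every contact of $r$ in $[\alpha-\delta,\alpha)$ has $\ddot y>0$ and is an atom of $\mu$. Fix $\varepsilon$, and take $\eta$ from Lemma 8 for the sequence $r_i$. Choose a contact time $\alpha-\ell_0$ of $r$ with $0<\ell_0<\min(\eta,\delta)/2$.

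By weak convergence of the measures, $r_i$ has a contact time tending to $\alpha-\ell_0$. By uniform convergence of $y_i$ and $\ddot y_i$, it has boundedly many contacts between $\alpha-\delta$ and that time. Starting there, we apply Lemma 8 repeatedly.

If $c_i=0$, the process never stops, so the steady arc $[\alpha_i,\beta_i]$ chatters at $\alpha_i$. If $c_i>0$, it stops once $\ell<c_i/\eta$. The number of steps lies between

$$\frac{\log(1/c_i)}{\log(\lambda+\varepsilon)}-O(1)\quad\text{and}\quad\frac{\log(1/c_i)}{\log(\lambda-\varepsilon)}+O(1).$$

The same holds at $\beta_i$. Lemma 9 with $K=1/\eta$ bounds the number of remaining bounces. Letting $\varepsilon\downarrow0$ proves the claim. ∎

## VI. Environments in Which Chattering Is Optimal

To prove Theorem 3 we must force a steady arc and exclude exceptional ends. Put the origin at a vertex. In this section $R=|r|\ge1$, $\theta$ is the polar angle, and $n,\tau,a,b$ refer to the polar frame. For $c=0$ we have $\dot a=b^2/R+u_n$ and $\dot\theta=b/R$. Hence

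$$D:=(1+u_n)+\Big(1-\frac1R\Big)+\frac{(b-1)^2}{R}=2-2\dot\theta+\dot a .\tag{13}$$

The three terms of $D$ are nonnegative, and $|u+n|^2\le2(1+u_n)$.

**Lemma 10.** Let $r_i$ be drag-free extremals with $H=2$, and let $I_i$ be time intervals of a fixed positive length. Suppose that all contacts during $I_i$ are with the unit circle about the origin, that $\int_{I_i}|q_i|$ is bounded, and that $\int_{I_i}D\to0$. Then, for large $i$, the midpoint of $I_i$ lies in a steady arc.

*Proof.* Shift time so that $I_i=I$. Since $|\ddot r_i|\le1$ and $\int_ID\to0$, a subsequence converges in $C^1$ to the unit-speed motion on the circle. Also $u_i+n_i\to0$ in $L^2$.

By (2), $\ddot q_i=n_i\mu_i$. On a short subinterval, some fixed unit vector $e$ satisfies $n_i\cdot e\ge1/2$. There $q_i\cdot e$ is convex and bounded in $L^1$. It follows that $\mu_i$, and then $q_i$ and $p_i$, are bounded on compact subsets of the interior of $I$.

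Pass to a limit. It satisfies $q=-|q|n$ and $H=2$, so (3) gives $q=-n$ and $J=2$. After the normalization of Section V, $N_i\to0$ uniformly on the middle half of $I$. Lemma 5 with $c=0$ finishes the proof. ∎

**Lemma 11.** The solution of (4) has $|r|>1$ and $|v|>1$ for all $t\ne0$. For $t\neq0$, the product $r\cdot v$ has the sign of $t$ as long as $v$ has turned by at most $\pi/2$ from $v(0)$.

*Proof.* By symmetry take $t>0$. With $S=\sqrt{1+t^2}$ and $A=\operatorname{arsinh}t$, we have $v=(-A,2-S)$ and

$$S\,(v\cdot u)=A+tS-2t>0,\qquad S\,(v\times u)=tA+2-S>0 .$$

Both inequalities follow by differentiation. So $|v|>1$ and the velocity turns left. Its turning angle $\varphi$ is less than $\pi$, since its first component is negative. The radius of curvature satisfies $\varrho\ge|v|^2>1$.

The support function $h(\varphi)=r\cdot(\cos\varphi,\sin\varphi)$ solves $h''+h=\varrho$ with $h(0)=1$ and $h'(0)=0$. Therefore

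$$|r|\ge h=1+\int_0^\varphi\sin(\varphi-s)(\varrho-1)\,ds>1 .$$

Moreover, $r\cdot v/|v|=h'=\int_0^\varphi\cos(\varphi-s)(\varrho-1)\,ds$ is positive for $\varphi\le\pi/2$. ∎

For small $\varepsilon>0$, put $\delta=\varepsilon^3$ and $\nu=1-\varepsilon$. Consider the instance

$$\begin{gathered}
\mathcal O_0=[-20,0]^2,\qquad \mathcal O_1=[2+\delta,20]\times[-20,0],\qquad \mathcal O_2=[-20,0]\times[2+\delta,20],\\
r_0=(1+\delta/2,\,-\nu^2/2),\qquad r_f=(-\nu^2/2,\,1+\delta/2).
\end{gathered}\tag{14}$$

Within $|r|<10$, the free space outside the first quadrant consists of two corridors of width $\delta$. One contains $r_0$ and the other contains $r_f$.

A drag-free comparison trajectory accelerates straight up to speed $\nu$ and then follows the quarter circle of radius $1+\delta/2$. On it the speed rises to $1$ according to $\dot b=\sqrt{1-b^4}$. This takes time at most $2\sqrt\varepsilon$ and loses at most $2\varepsilon^{3/2}$ relative to unit speed. The trajectory then cruises and brakes symmetrically. It has positive clearance, and its duration is at most

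$$T_\varepsilon=2\nu+\pi/2+5\varepsilon^{3/2}.$$

**Lemma 12.** For small $\varepsilon$, every drag-free extremal of (14) with $T\le T_\varepsilon$ has a steady arc with two chattering ends.

*Proof.* Since $T<4$, the trajectory stays in $|r|<10$. Let $t_1$ be its first time on the horizontal axis and $t_2$ its last time on the vertical axis. Then $\nu\le t_1<t_2\le T-\nu$, and $\theta$ increases by $\pi/2$ from $t_1$ to $t_2$.

Before $t_1$ the first coordinate stays in an interval of length $\delta$. Taylor's formula over a time $\sqrt{2\delta}$ gives $|a(t_1)|\le\sqrt{2\delta}$. The same bound holds at $t_2$. Integrating (13), we obtain

$$(t_1-\nu)+(T-t_2-\nu)+\tfrac12\int_{t_1}^{t_2}D\,dt\le7\varepsilon^{3/2}.\tag{15}$$

In particular, $t_1<1$ for small $\varepsilon$.

As $\varepsilon\to0$, (15) shows that the motion on $[t_1,t_2]$ converges in $C^1$ to the unit-speed motion on the quarter circle. With $H=2$, Lemma 1 gives $\int_0^T|q|=T<4$. Lemma 10 therefore applies to the middle half of $[t_1,t_2]$. It gives a steady arc $[\alpha,\beta]$ containing the midpoint.

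Suppose $\alpha$ is exceptional. Let $t'$ be the last contact time before $\alpha$, or $0$ if there is none. On $(t',\alpha)$ the function $q$ is affine, so the motion follows (4) throughout. By Lemma 11, $|v(t')|>1$, and hence $t'>1>t_1$. Thus $t'$ is a contact time with

$$0<\theta\le\pi/4+o(1),\qquad R=1+o(1),\qquad b=1+o(1).$$

Lemma 11 also gives $R>1$ and $a<0$ at $t'$. The contact can only be with the rounded corner of $\mathcal O_1$, centered at $(2+\delta,0)$. Tangency to that circle means

$$a\big((2+\delta)\cos\theta-R\big)=(2+\delta)\,b\sin\theta .$$

The bracket and the right side are positive, so $a>0$, a contradiction. By Theorem 2(a), $\alpha$ chatters. The instance is symmetric under time reversal and reflection in the diagonal, so $\beta$ chatters too. ∎

*Proof of Theorem 3.* Fix $\varepsilon$ as in Lemma 12. Suppose (a) fails for a sequence of instances converging to (14), and choose optimal trajectories for which it fails. The comparison trajectory has positive clearance, and its endpoints can be adjusted in time $o(1)$. So the optimal durations satisfy $\limsup T_i\le T_\varepsilon$.

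By Lemmas 2 and 12, a subsequence converges to an extremal with a steady arc whose two ends chatter. This contradicts Theorem 2(b). Hence (a) holds on an open neighborhood of (14).

Fix an instance in this neighborhood, with drag-free optimal time $T_0$. A drag-free minimizer has speed at most $T_0$. Slowed down by the factor $\sqrt{1+cT_0^2}$, it is admissible with drag $c$. Thus every limit of optimal trajectories as $c\downarrow0$ is a drag-free minimizer. Any sequence violating (b) would then have a subsequence contradicting Lemma 2, part (a) and Theorem 2(b).

Finally, consider one disc and a prescribed winding angle $\Theta\to\infty$. Minimizers in this class exist and are strong local minimizers, hence extremals. For $c=0$, moving radially to the circle, circling at unit speed after a bounded acceleration phase, braking and moving out gives $T\le\Theta+C$. By (13) and Lemma 1, with $H=2$,

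$$0\le\int_0^TD\,dt=2(T-\Theta)\le2C,\qquad \int_0^T|q|\,dt=T .$$

So some unit time interval has $\int|q|\le4$ and $\int D=O(1/\Theta)$. Lemma 10 gives a steady arc for large $\Theta$. By Lemma 11, an exceptional arc neither returns to the disc nor comes to rest. Hence both ends chatter. Part (b) follows as before, since slowing down and uniform limits preserve $\Theta$. ∎

## VII. Conclusion

Among disjoint inflated convex polygons, any positive quadratic drag makes every time-optimal rest-to-rest trajectory a finite concatenation of analytic arcs. Without drag, infinitely many bounces are unavoidable on an open set of instances. In those instances the number of bounces diverges at least logarithmically as the drag vanishes. No list of motion primitives whose length depends only on the environment, with each primitive an analytic arc either on the boundary or off it, can therefore describe the exact optimum for all drag coefficients.

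The constant $2/\log\lambda$ is exact near a steady arc with two chattering ends. We have not proved a matching upper bound for the whole trajectory. The results concern exact structure, and they do not imply that a planner with few arcs loses much time.
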